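# When do countable logic programs admit a paracoherent semantics? Yablo sets, ultimate operators and aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-equilibrium semantics assigns models to logic programs that have no answer sets. Approximation fixpoint theory makes it available for non-deterministic approximating operators, with existence proved on finite lattices. We determine when existence is guaranteed for countable disjunctive programs with finite rules, constraints included. Programs are classified by dependency graphs with finitely many atoms per vertex. We show three results. (1) Under the standard and the DMT operator, all classically consistent programs over a graph have semi-equilibrium models if and only if the graph contains no *Yablo set*. (2) The same condition decides whether *any* selection of justified here-and-there pairs can satisfy congruence, classical coherence, non-interference and contraction on these programs. (3) Under the ultimate operator, semi-equilibrium models are guaranteed if and only if the graph contains no infinite path. The DMT and ultimate criteria also cover aggregates with finite set terms.

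## 1 Introduction

A single cycle through negation can leave a logic program without answer sets. *Paracoherent* semantics (Sakama and Inoue 1995; Amendola et al. 2016) are meant to keep such a program usable. They should return the answer sets when there are any, and return something whenever the program is classically consistent. The semi-equilibrium semantics achieves this by allowing a minimal set of atoms to be believed without being derived.

Heyninck and Bogaerts (2023) formulated this semantics in non-deterministic *approximation fixpoint theory* (AFT), which makes it independent of any particular language. They propose it as an alternative to the well-founded state, partly because both always exist. Their existence proof is for finite lattices, however, whereas a single function symbol already makes a program's grounding infinite. Does the guarantee survive? Where it does not, can another semantics restore it? And does the answer depend on the approximating operator?

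This paper answers these questions for countable programs. In Section 3, we state four postulates for paracoherent semantics and show that no semantics satisfies them on all countable programs. Section 4 contains the main result, which locates the boundary exactly. For the standard and DMT operators, one pattern in the dependency graph is the only obstruction, both to semi-equilibrium models and to every semantics satisfying the postulates. The pattern generalizes the paradox of Yablo (1993). In Section 5, we show that the ultimate operator has a different and stricter boundary. Section 6 treats aggregates. All proofs are in Appendix A.

## 2 Background and Preliminaries

We review programs (Sec. 2.1), their approximating operators (Sec. 2.2) and some notions from infinite graph theory (Sec. 2.3).

### 2.1 Disjunctive Logic Programming

A *program* $P$ consists of a countable set $\mathcal A$ of atoms and a set of finite rules
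$$\textstyle\bigvee\Delta\leftarrow a_1,\dots,a_m,\neg b_1,\dots,\neg b_n .$$
The *head* $\Delta$ may be empty, in which case the rule is a *constraint*. Heads and bodies are sets. A program is *normal* if every head has at most one atom, and *classically consistent* if it has a classical model.

For $z\subseteq\mathcal A$, let $HD_P(z)$ be the set of heads of rules whose body is true in $z$. For a set $H$ of heads, let $hit(H)$ consist of the subsets of $\bigcup H$ that meet every member of $H$. The immediate consequence operator is $IC_P(z)=hit(HD_P(z))$.

### 2.2 Non-deterministic approximation fixpoint theory

Write $[x,y]=\{z\mid x\subseteq z\subseteq y\}$. Only the lower bounds of approximating operators are needed. We consider the *standard* operator (Heyninck et al. 2024), the *DMT* operator and the *ultimate* operator (Heyninck and Bogaerts 2023):

- $\mathcal O^{\sf ST}_l(x,y)=hit(H)$, where $H$ contains the heads of the rules with all $a_i\in x$ and all $b_j\notin y$;
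- $\mathcal O^{\sf DMT}_l(x,y)=hit\big(\bigcap_{z\in[x,y]}HD_P(z)\big)$;
- $\mathcal O^{\mathcal U}_l(x,y)=\bigcup_{z\in[x,y]}IC_P(z)$.

Following Amendola et al. (2016), we allow constraints, so these sets may be empty.

Fix $\xi\in\{{\sf ST},{\sf DMT},\mathcal U\}$. A pair $x\subseteq y$ is an *HT-pair* if $y$ is a classical model and some member of $\mathcal O^\xi_l(x,y)$ is contained in $x$. Its *gap* is $y\setminus x$, and it is *total* if $x=y$. Let $\le_t$ be componentwise inclusion. The *semi-equilibrium models* $\mathcal{SEQ}^\xi(P)$ are the pairs with $\subseteq$-minimal gap among the $\le_t$-minimal HT-pairs.

An HT-pair $(x,y)$ is a *candidate* if no $(x',y)$ with $x'\subsetneq x$ is an HT-pair. Candidates are thus the HT-pairs whose true atoms are justified. For $\xi={\sf ST}$, the total candidates are the answer sets.

The three operators have a common description. Divide the rules into *blocks*: one block per rule for ${\sf ST}$, one per head for ${\sf DMT}$, and a single block for $\mathcal U$. A *run* for $x\subseteq y$ assigns to each block $b$ a set $z_b\in[x,y]$ such that, for every rule in $b$:

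- $y$ satisfies the rule classically, and
- if the body is true in $z_b$, then the head meets $x$.

Call a program *polarised* if its atoms can be divided into two kinds as follows. Atoms of the first kind never occur negated or in a constraint. Atoms of the second kind never occur positively in the body of a rule with non-empty head.

**Lemma 1.** *For each of the three operators:*

1. *The HT-pairs are the pairs that have a run. If $(x,y)$ is an HT-pair and $y'\supseteq y$ is a classical model, then $(x,y')$ is an HT-pair.*
2. *Every HT-pair $(x,y)$ lies $\le_t$-above a $\le_t$-minimal HT-pair, and above a candidate $(x',y)$.*
3. *The semi-equilibrium models are the candidates with minimal gap.*

*A polarised program has the same HT-pairs under all three operators.*

### 2.3 Rays

A *ray* in an undirected graph $G$ is a one-way infinite path. For every finite set $F$ of vertices, exactly one component of $G-F$ contains a tail of a given ray $R$. A set of vertices *accumulates at* $R$ if it meets this component for every finite $F$. No finite set accumulates at a ray. If a finite union accumulates at $R$, then so does one of its members.

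## 3 Paracoherent Semantics

In this section and the next, $\xi$ is ${\sf ST}$ or ${\sf DMT}$.

**Definition 1.** A *paracoherent semantics* on a class of programs assigns to each program $P$ a set $S(P)$ of candidates, such that the following hold within the class.

- **Congruence.** If $P$ has a total candidate, then $S(P)$ is the set of total candidates.
- **Classical coherence.** If $P$ is classically consistent, then $S(P)\neq\emptyset$.
- **Non-interference.** If $P_1$ and $P_2$ share no atoms, then every member of $S(P_1\cup P_2)$ restricts to a member of $S(P_1)$.
- **Contraction.** If $P$ and $Q$ have the same atoms and every candidate of $Q$ is one of $P$, then every member of $S(P)$ that is a candidate of $Q$ belongs to $S(Q)$.

The first two postulates express the desiderata of Amendola et al. (2016). The third is adapted from Caminada et al. (2012). The fourth is the choice axiom of Chernoff (1954). It holds for every semantics that selects the undominated candidates under a fixed preference relation. Although the postulates do not mention minimal gaps, they enforce them.

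**Proposition 1.** *$\mathcal{SEQ}^\xi$ satisfies congruence, non-interference and contraction. Let $S$ satisfy these three postulates on the class of all programs, or on the class of all finite programs. Then $S(P)\subseteq\mathcal{SEQ}^\xi(P)$ for every $P$ in the class.*

On finite programs, $\mathcal{SEQ}^\xi$ is therefore the largest paracoherent semantics. The infinite case is different.

**Example 1.** Yablo's paradox is the polarised program
$$p_i\leftarrow\neg s_i,\qquad s_i\leftarrow p_j\qquad(i<j\text{ in }\mathbb N).$$
A classical model $y$ omits at most one $s_i$. A candidate $(x,y)$ therefore has at most one $p_i$, and only finitely many $s_j$, in $x$. So every gap contains almost all $s_j$. Each set $\{s_j\mid j>i\}$ is itself a gap, obtained with $y=\{p_i\}\cup\{s_j\mid j\ne i\}$. Hence no gap is minimal.

**Corollary 1.** *There is no paracoherent semantics on the class of all countable programs.*

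It remains to find out on which programs paracoherence is possible.

## 4 Yablo Sets

**Definition 2.** A *dependency graph* is a countable undirected graph $G$ in which some edges also carry *arcs*, in one or both directions, and some arcs are *positive*. A program is *over* $G$ if its atoms are placed at vertices, finitely many at each, so that for every rule:

- any two distinct vertices carrying atoms of the rule are adjacent;
- if a head atom is at $u$ and another atom of the rule is at $w\neq u$, then $u\to w$ is an arc;
- this arc is positive if the atom at $w$ occurs positively in the body.

Every program is over its *own* graph, which has one vertex per atom and only the required edges and arcs. In general, a vertex stands for a finite module.

**Definition 3.** The *cone* $D(v)$ consists of $v$ and all vertices reached from $v$ by a directed walk whose arcs, except possibly the last, are positive. A *Yablo set* is a non-empty set $B$ of vertices such that, for every $v\in B$, there is a ray at which both $D(v)$ and $B$ accumulate.

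Informally, each member of $B$ can draw its support from arbitrarily far along some ray, and further members of $B$ lie arbitrarily far along that ray. In Example 1, the atoms $s_i$ form a Yablo set, with the ray $s_0,p_1,s_1,p_2,\dots$.

**Theorem 1.** *Let $G$ be a dependency graph and $\xi\in\{{\sf ST},{\sf DMT}\}$. The following are equivalent.*

1. *$G$ has no Yablo set.*
2. *$\mathcal{SEQ}^\xi(P)\ne\emptyset$ for every classically consistent program $P$ over $G$.*
3. *There is a paracoherent semantics on the programs over $G$.*

*If $G$ has a Yablo set, then 2 and 3 already fail for normal programs with constraints.*

In particular, a classically consistent program without semi-equilibrium models has a Yablo set in its own graph. Existence is guaranteed, for instance, when all but finitely many cones are finite, or when the graph has no ray. It cannot be proved simply by passing to limits of decreasing gaps.

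**Example 2.** Consider the constraint $\leftarrow\neg s$ together with, for all $i$, the rules
$$u_i\leftarrow\neg t_i,\quad t_i\leftarrow\neg u_i,\quad\leftarrow u_i,t_i,\quad\leftarrow t_i,u_{i+1},\quad s\leftarrow t_i,\quad l_i\leftarrow t_i,\neg l_i.$$
Making $t_i$ true exactly for $i\ge n$ gives the gap $\{l_i\mid i\ge n\}$. These gaps decrease forever, and no gap is contained in all of them. Yet only $s$ has an infinite cone, so Theorem 1 applies. Indeed, making all $t_i$ false gives a semi-equilibrium model with gap $\{s\}$.

For sparse graphs, the criterion takes a familiar form.

**Corollary 2.** *If $G$ is locally finite or a forest, the conditions of Theorem 1 hold if and only if $G$ has no infinite directed path of positive arcs.*

## 5 Ultimate Operators

The ultimate operator uses one interpretation $z$ for all rules at once. Constraints can therefore transmit support along any edge, whatever its arcs.

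**Example 3.** Take the first four rules displayed in Example 2, and add for all $i$
$$\leftarrow u_i,t_{i+1},\neg e_i,\quad\leftarrow e_{i+1},\neg e_i,\quad e_i\leftarrow e_i,\quad s_i\leftarrow e_i,\quad s_i\leftarrow\neg s_i.$$
Place the atoms with index $i$ at the $i$-th vertex of a ray. Only constraints connect different vertices, so no arcs are needed. By Theorem 1, the program has semi-equilibrium models under ${\sf ST}$ and ${\sf DMT}$. Under $\mathcal U$, the gaps of the $\le_t$-minimal HT-pairs are exactly the sets $\{s_i\mid i\ge n\}$, so it has none.

**Theorem 2.** *Let $G$ be a dependency graph. Then $\mathcal{SEQ}^{\mathcal U}(P)\ne\emptyset$ for every classically consistent program $P$ over $G$ if and only if $G$ has no ray.*

Moving from the standard operator to the DMT operator thus leaves the guarantee intact, while moving to the most precise operator strictly weakens it.

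## 6 Application to DLPs with Aggregates

Heyninck and Bogaerts (2023) allow aggregate atoms in rule bodies by evaluating them classically in $HD_P$. The DMT and ultimate operators are then defined as before. To apply Definition 2, count every atom inside an aggregate as a positive body atom.

**Corollary 3.** *For programs whose aggregates have finite set terms, the equivalence of 1 and 2 in Theorem 1 holds under ${\sf DMT}$, and Theorem 2 holds under $\mathcal U$.*

## 7 Conclusion, in view of related work

We have obtained exact graph criteria for the existence of semi-equilibrium models of countable programs under three approximating operators. For two of them, the criterion also marks the limit of every paracoherent semantics in the sense of Definition 1.

The earlier existence results concern finite programs (Amendola et al. 2016) and finite lattices (Heyninck and Bogaerts 2023). The closest work on infinite structures that we know of is in abstract argumentation. Verheij (2003) gave a framework without semi-stable or stage extensions, and Example 1 exhibits the same phenomenon. Caminada and Verheij (2010) asked under which conditions semi-stable extensions exist. Weydert (2011) proved that it suffices for every argument to have finitely many attackers; see also Baumann and Spanring (2015). That theorem has no countability restriction. It gives a sufficient condition for one semantics, and its analogue here is the case of finite cones.

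Rabern et al. (2013), Beringer and Schindler (2017), and Dyrkolbotn and Walicki (2026) study which graphs can support a paradox, that is, a failure of *total* models. Our question is when even a minimal repair is impossible.

Our proofs use some established tools. One is the description of directions to infinity by nested components (Diestel 2017, Chapter 8). Another is the classification of components over a finite separator, as in the work of Bruhn et al. (2010) on rayless graphs. A third is the localisation of unfounded sets (Leone et al. 1997).

We leave open the corresponding criteria for uncountable programs, for aggregates with infinite set terms, and for programs without constraints. Our counterexamples over an arbitrary graph use constraints.

## Appendix A Proofs of Results in the Paper

Throughout, we enumerate the vertices of $G$ as $v_0,v_1,\dots$ and put $F_n=\{v_i\mid i<n\}$. For a set $X$ of vertices, $\mathcal A_X$ is the set of atoms placed in $X$.

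### A.1 Proof of Lemma 1

(1) Some member of $hit(H)$ is contained in $x$ iff every member of $H$ meets $x$. A body is true throughout $[x,y]$ iff all $a_i\in x$ and all $b_j\notin y$. These two facts give the description by runs. A run for $(x,y)$ is also a run for $(x,y')$.

(2) Rules are finite, so the triples $(x,y,(z_b)_b)$ satisfying the run conditions form a closed subset of a compact product space. Hence the HT-pairs form a closed set, and the intersection of a $\le_t$-chain of HT-pairs is an HT-pair. Apply Zorn's lemma, with $y$ held fixed for the second claim.

(3) Every $\le_t$-minimal HT-pair is a candidate. Let $(x,y)$ be a candidate and $(x',y')\le_t(x,y)$ an HT-pair. By (1), $(x',y)$ is an HT-pair. So $x'=x$, and the gap of $(x',y')$ is contained in that of $(x,y)$. With (2), it follows that gap-minimal candidates are $\le_t$-minimal, and that every candidate's gap contains the gap of a $\le_t$-minimal HT-pair. This proves (3).

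A run for coarser blocks gives a run for finer blocks. Conversely, let $(x,y)$ be an ${\sf ST}$-HT-pair of a polarised program. Let $z$ agree with $x$ on atoms of the first kind and with $y$ on the others. Constraints have the same truth value in $z$ as in $y$. Any other body true in $z$ has all $a_i\in x$ and all $b_j\notin y$. So $z$ is a run for the single block. ∎

### A.2 Proof of Proposition 1

The candidates of a union of programs with disjoint atoms are the combinations of candidates of the parts. The three postulates for $\mathcal{SEQ}^\xi$ now follow from Lemma 1(3).

Suppose that $M=(x,y)\in S(P)$ and that the gap $\Gamma$ of a candidate $M'=(x',y')$ is strictly smaller. If $y\subseteq y'$, then $(x,y')$ is an HT-pair with $x\subseteq y\setminus\Gamma\subseteq x'$. This forces $x=x'$ and $y\setminus x\subseteq\Gamma$, which is false. So there is an atom $c\in y\setminus y'$.

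Let $Q_2=\{g\leftarrow\neg g\mid g\in\Gamma\}$, whose only candidate is $(\emptyset,\Gamma)$. We build $Q_1$ on $\mathcal A\setminus\Gamma$. It has constraints saying that each atom takes its value from $y$ if $c$ is true and from $y'$ if $c$ is false. It also has the rules $a\leftarrow\neg c$ for $a\in x'$. The remaining rules depend on two cases.

- If there is an atom $c'\in y'\setminus y$, add $a\leftarrow\neg c'$ for all $a\in x$. The candidates of $Q_1\cup Q_2$ are then $M$ and $M'$.
- Otherwise $y'\subset y$, and $P$ has a candidate $(x'',y)$ with $x''\subseteq x'$. Add the facts $a\vee b$ for all $a\in x$ and $b\in x''$. The sets $x$ and $x''$ are equal or incomparable. So the candidates of $Q_1\cup Q_2$ are $M$, $M'$ and $(x'',y)$.

These programs are polarised, so the calculation holds for both operators. By contraction, $M\in S(Q_1\cup Q_2)$. By non-interference, the restriction of $M$ belongs to $S(Q_1)$. This restriction is not total, whereas the restriction of $M'$ is a total candidate of $Q_1$. This contradicts congruence. ∎

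Corollary 1 follows from Proposition 1 and Example 1.

### A.3 Proof of Theorem 1: existence

Fix $\xi\in\{{\sf ST},{\sf DMT}\}$ and a program $P$ over $G$. For $U\subseteq\mathcal A$, a *$U$-candidate* is a candidate whose gap is contained in $U$. Call $U$ *feasible* if there is a $U$-candidate. For feasible $U$:

- $L(U)$ is the set of vertices carrying an atom $a\in U$ such that $U\setminus\{a\}$ is feasible.
- A vertex $v$ is *clean* for $U$ if there is no ray at which both $D(v)$ and $L(U)$ accumulate.
- $U$ is *safe* if every atom outside $U$ sits at a vertex that is clean for $U$.

If $U'\subseteq U$ is feasible, then $L(U')\subseteq L(U)$, so clean vertices remain clean. Consequently, a feasible intersection of safe sets is safe. If $P$ is classically consistent, then $\mathcal A$ is safe.

**Lemma 2.** *Every safe set contains a minimal safe set.*

We first show how this lemma gives the theorem. Let $U$ be a minimal safe set. If some $v\in L(U)$ were clean, removing the corresponding atom would give a smaller safe set. So $L(U)$ is either empty or a Yablo set. If it is empty, then $U$ is a minimal gap. Lemma 2 therefore yields the following statement, and with it the implication 1 ⇒ 2.

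> (∗) If $G$ has no Yablo set, then every safe set contains the gap of a semi-equilibrium model.

The implication 2 ⇒ 3 follows from Proposition 1. The rest of this subsection proves Lemma 2.

**Cutting at a finite set.** Let $F$ be a finite set of vertices. For a component $C$ of $G-F$, let $P_C$ be the set of rules with an atom in $C$. All atoms of these rules lie in $F\cup C$. Call a block *crossing* if it is not contained in any single $P_C$. A crossing block has its head in $\mathcal A_F$, and there are finitely many crossing blocks. For ${\sf ST}$, they are just the rules within $\mathcal A_F$.

An *interface* is a tuple $\iota=(x_F,y_F,(z_b)_{b\text{ crossing}})$ of subsets of $\mathcal A_F$, with $x_F\subseteq y_F$ and $z_b\in[x_F,y_F]$, that satisfies the run conditions for the rules within $\mathcal A_F$. There are finitely many interfaces.

A pair $x_C\subseteq y_C\subseteq\mathcal A_C$ *fits* $\iota$ if the run conditions for $(x_F\cup x_C,\,y_F\cup y_C)$ and $P_C$ can be met by extending the sets $z_b$ of $\iota$ into $\mathcal A_C$ and choosing $z_b\subseteq\mathcal A_{F\cup C}$ for the blocks $b\subseteq P_C$. A pair is an HT-pair iff it agrees on $F$ with an interface that all its restrictions to components fit. Such an interface is a *boundary* of the pair. The boundaries are exactly the interfaces induced by its runs.

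A pair $(x_C,y_C)$ that fits $\iota$ is an *$\iota$-piece* if no $(x',y_C)$ with $x'\subsetneq x_C$ fits $\iota$. A pair $(x_C,y_C)$ *refutes* an interface $\kappa$ if no $(x',y_C)$ with $x'\subseteq x_C$ fits $\kappa$.

An HT-pair with boundary $\iota$ is a candidate iff:

- (i) all its restrictions to components are $\iota$-pieces, and
- (ii) every interface with second entry $y_F$ and first entry strictly contained in $x_F$ is refuted by one of these restrictions.

If (i) or (ii) fails, gluing produces an HT-pair with a smaller first component. Conversely, let $(x',y)$ be an HT-pair with $x'\subsetneq x$. If $x'$ and $x$ differ on $F$, then (ii) fails. Otherwise they differ on some $C$, and the restriction of $(x',y)$ to $C$ also fits $\iota$. To see this, keep its own sets $z_b$ for the blocks inside $P_C$. For crossing blocks, whose heads lie in $\mathcal A_F$, use the sets $z_b$ that serve $(x,y)$. Thus (i) fails.

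A *core* of a candidate is a set of components that suffices for (ii). There is always a core no larger than the number of interfaces. Replacing any restrictions outside a core by other $\iota$-pieces gives another candidate with boundary $\iota$.

**Lemma 3.** *For every safe $U$ and finite $F$, there is a safe $U^*\subseteq U$ with the following property. Let $M$ be a $U^*$-candidate with boundary $\iota$, and let $U'\subseteq U^*$ be safe. Then there is a $U'$-candidate with boundary $\iota$ that*

- *refutes, on each component, the same interfaces as $M$, and*
- *agrees with $M$ on every component on which $U'$ and $U^*$ agree.*

*Proof.* First shrink $U$ to a safe subset so that none of the following sets changes on passing to a further safe subset:

- (a) the set $\Sigma$ of boundaries of $U$-candidates;
- (b) the set of clean vertices in $F$;
- (c) the set of pairs $(\iota,C)$, with $\iota\in\Sigma$, such that $C$ belongs to every core of every $U$-candidate with boundary $\iota$.

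This is possible because (a) is finite and can only decrease. Once it is fixed, (b) and (c) can only increase and have bounded size.

For each $\iota\in\Sigma$, choose a $U$-candidate $M_\iota$ with boundary $\iota$, together with a finite core. Let $K$ be the union of these cores. By (c):

> (†) If $C\notin K$, $\iota\in\Sigma$ and $U'\subseteq U$ is safe, then some $U'$-candidate with boundary $\iota$ has a core omitting $C$.

Let $t_C(U')$ be the set of pairs $(\iota,\mathcal R)$ such that $\iota\in\Sigma$ and some $\iota$-piece on $C$, with gap in $U'$, refutes exactly the interfaces in $\mathcal R$. This set is finite, is monotone in $U'$, and depends only on $U'\cap\mathcal A_C$.

For each $C\notin K$, consider the safe subsets of $U$ that agree with $U$ outside $\mathcal A_C$. Choose one of them, $U_C$, with $t_C(U_C)$ minimal. Put $U^\circ=U\cap\bigcap_{C\notin K}U_C$. By (a), each $U_C$ admits a candidate with any given boundary $\iota\in\Sigma$. Inserting the corresponding pieces into $M_\iota$ shows that $U^\circ$ is feasible, and hence safe.

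We claim that $t_C(U')=t_C(U_C)$ for every safe $U'\subseteq U^\circ$ and every $C\notin K$. Put
$$U''=(U'\cap\mathcal A_C)\cup(U\setminus\mathcal A_C).$$
Then $U'\subseteq U''\subseteq U_C$, so $U''$ is feasible. By the choice of $U_C$, it suffices to prove that $U''$ is safe.

First, $L(U'')\cap C\subseteq L(U')$. Indeed, let $a\in U''\cap\mathcal A_C$, and take a $(U''\setminus\{a\})$-candidate. Its boundary lies in $\Sigma$. By (†), its piece on $C$ can be inserted into a $U'$-candidate, which gives a $(U'\setminus\{a\})$-candidate.

Now let $a\notin U''$ sit at $v$. If $a\notin U$, then $v$ is clean for $U$, and hence for $U''$. Otherwise $v\in C$ and $a\notin U'$, so $v$ is clean for $U'$. Suppose that $D(v)$ and $L(U'')$ both accumulate at a ray $R$.

- If $R$ has a tail in $C$, then $L(U')$ also accumulates at $R$. This is a contradiction.
- Otherwise, all walks from $v$ to the component containing a tail of $R$ pass through $F$. Hence $D(f)$ accumulates at $R$ for some $f\in F$ reached from $v$ along positive arcs. Since $D(f)\subseteq D(v)$, the vertex $f$ is clean for $U'$. By (b), it is clean for $U$, and hence for $U''$. This is again a contradiction.

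The claim follows. Finally, choose a safe $U^*\subseteq U^\circ$ for which the finite tuple $(t_C(U^*))_{C\in K}$ is minimal. Every $t_C$ is now constant on the safe subsets of $U^*$.

Given $M$, $\iota$ and $U'$, replace each piece of $M$ by an $\iota$-piece with gap in $U'$ that refutes the same interfaces. Keep the old piece wherever $U'$ and $U^*$ agree. The gap on $F$ lies in $U'$ by (a). Conditions (i) and (ii) show that the result is a candidate. ∎

*Proof of Lemma 2.* Enumerate the atoms as $a_0,a_1,\dots$. Starting from the given safe set, construct safe sets $U_0\supseteq U_1\supseteq\cdots$ as follows. At stage $n$, first pass to a safe subset omitting $a_n$, if there is one. Then apply Lemma 3 with $F_n$ to obtain $U_n$.

It suffices to show that $U_\infty=\bigcap_nU_n$ is feasible. It is then safe, and it is minimal, because an atom omitted by a safe subset would have been removed at its stage.

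Choose a $U_0$-candidate $M_0$ and a run for it. Given $M_n=(x_n,y_n)$ and a run, let $\iota_n$ be the induced boundary on $F_n$. Lemma 3, applied with $U'=U_{n+1}$, gives $M_{n+1}$. Choose for it a run that induces $\iota_n$.

Every block is crossing for all sufficiently large $F_n$. So the pairs and their runs converge to an HT-pair $M=(x,y)$ with a run $(z_b)$ inducing every $\iota_n$. The gap of $M$ lies in $U_\infty$. Choose a candidate $(x',y)$ with $x'\subseteq x$, and a run $(z'_b)$ for it. It remains to show that $x\setminus x'\subseteq U_\infty$.

Suppose that $a\in x\setminus x'$ sits at $v$ and that $a\notin U_m$. We may assume $v\in F_m$. Let $Z$ consist of the atoms of $x\setminus x'$ at vertices reachable from $v$ along zero or more positive arcs. Put $x''=x\setminus Z$.

The pair $(x'',y)$ has the following run. For blocks whose head misses $Z$, keep $z_b$. For the other blocks, use $z'_b\cup x''$. The positive body atoms of such a block sit at vertices where $x''$ and $x'$ agree. So a body true in $z'_b\cup x''$ is true in $z'_b$, and its head meets $x'\subseteq x''$. Let $\kappa_n$ be the interface on $F_n$ induced by this run.

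Since $a\in Z$ and $M_m$ is a candidate, $M_m$ refutes $\kappa_m$ on some component $C_m$ of $G-F_m$. Suppose that $M_n$ refutes $\kappa_n$ on $C_n$. By Lemma 3, so does $M_{n+1}$. Then $M_{n+1}$ refutes $\kappa_{n+1}$ on some component $C_{n+1}\subseteq C_n$ of $G-F_{n+1}$. Otherwise, $\kappa_{n+1}$ and fitting pairs on these components would glue to a pair on $C_n$ that fits $\kappa_n$, contrary to the refutation. We obtain nested components $C_m\supseteq C_{m+1}\supseteq\cdots$.

Each $C_n$ meets $D(v)$. If it did not, no rule of $P_{C_n}$ would have a head atom in $Z$. The chosen run of $M_n$ would then show that the restriction of $M_n$ to $C_n$ fits $\kappa_n$.

Choose a vertex in each $C_n$, and join it to the next one within $C_n$. The resulting walk visits every vertex only finitely often, so it contains a ray $R$ with a tail in every $C_n$. Thus $D(v)$ accumulates at $R$. Since $v$ is clean for $U_m$, some $C_n$ is disjoint from $L(U_m)$.

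All feasible subsets of $U_m$ therefore agree on $C_n$. By the second clause of Lemma 3, the sequence $M_n,M_{n+1},\dots$ is constant on $C_n$. So $M$ agrees with $M_n$ there. But the restriction of $(x'',y)$ to $C_n$ fits $\kappa_n$, contradicting the fact that $M_n$ refutes $\kappa_n$ on $C_n$. ∎

### A.4 Proof of Theorem 1: impossibility

Let $B$ be a Yablo set. We construct a system of goals in which every state can be improved, and then encode it as a normal program over $G$.

For $u=v_k$, let $T_u$ be the component of $G-F_k$ containing $u$. Call $u$ an *ancestor* of every vertex of $T_u$. Each vertex has finitely many ancestors, and any two sets $T_u$ are nested or disjoint. A connected set whose earliest vertex is $u$ is contained in $T_u$.

**Step 1: sources.** Let $D'(u)$ be the cone of $u$ in the subgraph induced on $T_u$. Call $u$ a *source* if $B$ and $D'(u)$ both accumulate at some ray. Fix such a ray $R_u$. It has a tail in $T_u$.

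Every $b\in B$ reaches a source $u$ along positive arcs within $T_u$. To see this, take a ray $R$ at which $D(b)$ and $B$ accumulate. For each $w\in D(b)$, fix a witnessing walk and record its earliest vertex, which is an ancestor of $b$. There are finitely many ancestors. So for some $u$, the vertices $w\ne u$ with recorded vertex $u$ accumulate at $R$. These vertices lie in $D'(u)$, and $b$ reaches $u$ as required.

Assign one such source to each $b\in B$. Let $Z_u\subseteq T_u$ be the set of vertices assigned to $u$, and write $Z_W=\bigcup_{u\in W}Z_u$.

For a source $v$, let $\beta_v$ be the set of $w\in T_v$ such that $T_w$ contains a tail of $R_v$. This is an infinite chain under ancestry. A set accumulates at $R_v$ iff it meets $T_w$ for every $w\in\beta_v$.

**Step 2: a system of nodes.** A non-empty set $X$ of sources is *self-sustaining* if $Z_X$ accumulates at $R_v$ for every $v\in X$. The set of all sources is self-sustaining.

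A source $u$ is a *pivot* if it belongs to a self-sustaining subset of $T_u$. Every self-sustaining $X$ contains a pivot. Indeed, let $u$ be its earliest element. Then $Z_w$ misses $T_u$ for every $w\in X\setminus T_u$, so $X\cap T_u$ is self-sustaining.

Let $u$ be a source and $W$ a set of sources in $T_u$. A set $N$ of sources in $T_u$ is *$W$-closed* if it contains every source $v\in T_u$ such that $Z_{W\cup N}$ accumulates at $R_v$. Say that $u$ *leans on* $W$ if $u$ belongs to every $W$-closed set. In that case $W\neq\emptyset$.

*Every pivot $u$ leans on $\{u\}$ or on the set $W$ of the other pivots in $T_u$.* Suppose not. Take a $W$-closed set $N$ and a $\{u\}$-closed set $N'$, both omitting $u$. Let $X\subseteq T_u$ be self-sustaining with $u\in X$, and put
$$X'=X\setminus(W\cup N\cup\{u\}\cup N').$$
For $v\in X'\cup\{u\}$, the set $Z_X$ accumulates at $R_v$, whereas $Z_{W\cup N}$ and $Z_{\{u\}\cup N'}$ do not. So $Z_{X'}$ accumulates at $R_v$. Thus $X'$ is non-empty and self-sustaining, yet it contains no pivot. This is a contradiction.

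We now define *nodes* $\tau$, each with a source $u(\tau)$.

- If some source $u$ leans on $\{u\}$, take two nodes with source $u$, each the only child of the other. Put $u_0=u$.
- Otherwise, fix a pivot $u_0$. The nodes are the finite sequences $(u_0,\dots,u_k)$ of pivots with $u_{i+1}\in T_{u_i}\setminus\{u_i\}$. The source of a node is its last entry, and its children are its one-step extensions.

Write $T_\tau=T_{u(\tau)}$. In both cases, $u(\tau)$ leans on the set of sources of its children, and every node has at most one parent. Each vertex lies in only finitely many $T_\tau$, and all $T_\tau$ lie in $T_{u_0}$.

**Step 3: states and goals.** A *state* consists of:

- a set of *active* nodes, none of which is a descendant of a different active node;
- for every node $\tau$, a set $m_\tau\subseteq T_\tau$ of *marked* vertices, closed under ancestors within $T_\tau$.

A source $v\in T_\tau$ is *open for* $\tau$ if $\beta_v\not\subseteq m_\tau$. Almost all of $\beta_v$ is then unmarked, so adding finitely many marks preserves openness. There are two kinds of goals.

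- For every source $v\in T_\tau$ and $b\in Z_v$, there is a goal $g(\tau,b)$. It is *achieved* if $b\in m_\tau$ or $v$ is open for $\tau$.
- For every $b\in Z_{u(\tau)}$, there is a goal $h(\tau,b)$. It is *achieved* if $\tau$ is active and $u(\tau)$ is open for $\tau$, or if the parent $\pi$ of $\tau$ is active and $b\in m_\pi$.

Call a state *optimal* if no state achieves a strictly larger set of goals. *There is no optimal state.*

Suppose that a state is optimal. Marking a vertex and its ancestors loses no goal. So all $g$-goals are achieved, and so are all $h$-goals of children of active nodes.

Let $\tau$ be active, and let $W$ be the set of sources of its children. The children are inactive, so $Z_W\subseteq m_\tau$. Let $N$ be the set of sources in $T_\tau$ that are not open for $\tau$. The $g$-goals give $Z_N\subseteq m_\tau$.

If $Z_{W\cup N}$ accumulates at $R_v$ for a source $v\in T_\tau$, then $m_\tau$ meets $T_w$ for all $w\in\beta_v$. Closure under ancestors gives $\beta_v\subseteq m_\tau$. Thus $N$ is $W$-closed, and so $u(\tau)\in N$. We have shown:

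> (‡) In an optimal state, no active node has its own source open.

Now suppose that some node $\tau$ is active. Its $h$-goals are not achieved, by (‡) and because its parent, if any, is inactive. Deactivate $\tau$, activate its children, and erase the marks of those children. This is again a state. All goals of the children are achieved, and the $h$-goals of their children were not achieved before. So no goal is lost, and the new state is optimal. But it violates (‡).

If no node is active, then no $h$-goal is achieved. Activating any node and erasing its marks gives the same contradiction.

**Step 4: the program.** To *share a bit* on a connected set $T$, introduce atoms $p_w,\bar p_w$ for $w\in T$, with the rules
$$p_w\leftarrow\neg\bar p_w,\qquad\bar p_w\leftarrow\neg p_w,\qquad\leftarrow p_w,\bar p_w,\qquad\leftarrow p_w,\bar p_{w'}\quad(w,w'\in T\text{ adjacent}).$$
In every classical model, the bit has a single value throughout $T$. Rule bodies test it by $\neg\bar p_w$ or $\neg p_w$.

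Share the following bits:

- "$\tau$ is active" on $T_\tau$;
- "$w\in m_\tau$" on $T_w$, for each $w\in T_\tau$;
- one spare bit on $T_{u_0}$.

Each requirement on states concerns two bits with nested domains. We impose it by a constraint at a common vertex.

For every node $\tau$, source $v\in T_\tau$ and vertex $w\in T_v$, introduce an atom $e^{\tau,v}_w$ at $w$. Add the following rules for $w,w'\in T_v$.

- If $w\to w'$ is a positive arc, add $e^{\tau,v}_w\leftarrow e^{\tau,v}_{w'}$.
- If $w'=w$ or $w\to w'$ is an arc, and $w'\in T_r$ with $r\in\beta_v$, add a rule deriving $e^{\tau,v}_w$ when the copy at $w'$ of the bit "$r\in m_\tau$" is false.

For $b\in Z_v$, the atom $e^{\tau,v}_b$ is derivable iff $v$ is open for $\tau$. A derivation must use an unmarked $r\in\beta_v$. Conversely, $b$ reaches $v$ along positive arcs within $T_v$, and $D'(v)$ meets $T_r$ for every $r\in\beta_v$.

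Finally, make each goal $g(\tau,b)$ or $h(\tau,b)$ an atom $q$ at $b$. Add $q\leftarrow\neg q$ and the rules expressing when $q$ is achieved. All the bits and $e$-atoms needed for this are available at $b$.

The resulting program $P$ is normal and has finitely many atoms at each vertex, so it is over $G$. It is polarised, with the $e$-atoms as the first kind.

In any candidate $(x,y)$, the bits encode a state. The set $y$ contains all goals, and $x$ contains exactly the achieved ones. Conversely, each state, with either value of the spare bit, has a *canonical* candidate whose gap is exactly its set of unachieved goals. It is obtained by letting $y$ be $x$ together with all goals.

Hence $P$ is classically consistent. By Step 3, it has no candidate with minimal gap. So condition 2 fails.

**Step 5: the postulates.** Suppose that $S$ is a paracoherent semantics on the normal programs over $G$. By classical coherence, there is some $M\in S(P)$. Choose a state achieving strictly more goals than the state of $M$. Let $M'$ be its canonical candidate, with the spare bit opposite to that of $M$. Let $\Gamma$ be the gap of $M'$.

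Put $Q_2=\{q\leftarrow\neg q\mid q\in\Gamma\}$. Obtain $Q_1$ from $P$ by deleting the atoms of $\Gamma$ and the rules with those heads. At each vertex, add constraints requiring the local bits to agree entirely with $M$ or entirely with $M'$. The shared spare bit makes this choice the same at all vertices.

No goal in $\Gamma$ is achieved in either state. So the candidates of $Q_1\cup Q_2$ are exactly the candidates of $P$ with one of these two bit assignments. All these programs are normal and over $G$.

By contraction and non-interference, the restriction of $M$ belongs to $S(Q_1)$. It is not total, whereas the restriction of $M'$ is a total candidate of $Q_1$. This contradicts congruence, so condition 3 fails. Theorem 1 is proved. ∎

### A.5 Proof of Corollary 2

The vertices of an infinite directed path of positive arcs form a Yablo set. Conversely, suppose that $D(v)$ accumulates at a ray $R$.

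If $G$ is locally finite, then infinitely many vertices are reachable from $v$ along positive arcs. König's lemma gives the required path.

If $G$ is a forest, we may let $R$ start at $v$. For each edge of $R$, some walk witnessing membership in $D(v)$ traverses it in the forward direction before its last step. So every edge of $R$ carries a positive forward arc. ∎

### A.6 Proof of Theorem 2

Let $J$ be the set of pairs $x\subseteq z$ such that every head in $HD_P(z)$ meets $x$. Every member of $J$ is a $\mathcal U$-HT-pair. By Lemma 1(1), every $\mathcal U$-HT-pair $(x,y)$ lies above some $(x,z)\in J$. Hence the $\le_t$-minimal $\mathcal U$-HT-pairs are the $\le_t$-minimal members of $J$.

Suppose that $G$ has a ray. The program of Example 3 is then over $G$, and it is classically consistent. Each member $(x,z)$ of $J$ determines a threshold $n\in\mathbb N\cup\{\infty\}$, with $u_i\in z$ iff $i<n$. Pairs with different thresholds are incomparable.

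For each threshold there is a least pair. In it, $z$ contains all $s_i$, and contains $e_i$ iff $i<n<\infty$. The set $x$ contains the $u$-, $t$- and $e$-atoms of $z$, and contains $s_i$ iff $e_i\in z$. The gap is $\{s_i\mid i\ge n\}$ for finite $n$, and is the set of all $s_i$ for $n=\infty$. None of these gaps is minimal.

Now suppose that $G$ has no ray and that $P$ is classically consistent. For each atom $a$, introduce atoms $Ka$ and $d_a$ at the same vertex. Let $P^+$ contain $Ka\leftarrow a$ for each $a$ and, for each rule of $P$, the rule
$$\textstyle\bigvee\Delta\vee Kb_1\vee\dots\vee Kb_n\leftarrow Ka_1,\dots,Ka_m .$$
Via $(x,z)\mapsto x\cup\{Ka\mid a\in z\}$, the minimal models of $P^+$ correspond to the $\le_t$-minimal members of $J$. At least one exists, by Lemma 1(2).

Let $P'$ be $P^+$ together with the rules $d_a\leftarrow Ka,\neg a,\neg d_a$. It is a program over the graph obtained from $G$ by putting positive arcs in both directions on every edge. This graph has no ray, so it has no Yablo set and every feasible set is safe.

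Take $U=\{d_a\mid a\in\mathcal A\}$. Under ${\sf ST}$, the $U$-candidates of $P'$ are the pairs $(m,m\cup E)$ such that $m$ is a minimal model of $P^+$ and
$$\{d_a\mid Ka\in m,\ a\notin m\}\subseteq E\subseteq U.$$
So $U$ is feasible. By (∗), one of these pairs has minimal gap. Its first component corresponds to a $\le_t$-minimal member of $J$ whose gap is minimal among all such members. This is a member of $\mathcal{SEQ}^{\mathcal U}(P)$. ∎

### A.7 Proof of Corollary 3

A body whose aggregates have finite set terms is a Boolean function of finitely many atoms. Replace each aggregate by a disjunctive normal form over its own atoms, and split the rule into finitely many ordinary rules with the same head. This preserves $HD_P$, and hence the DMT and ultimate operators. The new program is over the same graph. Existence therefore follows from Theorems 1 and 2. The converses hold because the counterexamples contain no aggregates. ∎
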